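\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Local Scaling Beats Global Scaling:\\ The Communication Complexity of Preconditioned Local Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training often combines local steps with Adam-like diagonal scaling. The scaling matrix can be shared by all clients (global scaling) or chosen separately for each of them (local scaling). We determine, up to logarithms, how many communication rounds each choice needs for heterogeneous convex problems on a box, with regularity measured in the $\ell_\infty$ norm. Our main result is a lower bound. Once the dimension and the number of clients are polynomially large in $1/\varepsilon$, every deterministic method with global scaling needs $\Omega(\varepsilon^{-2})$ rounds on Lipschitz problems and $\tilde\Omega(\varepsilon^{-1})$ rounds on smooth problems. This holds for any rule that updates the matrix between rounds, any server optimizer and any control variates, and it matches the complexity of methods with no scaling. The same bounds hold, even for randomized methods, if the matrices have bounded condition number or are fixed in advance. In contrast, an explicit local scaling rule needs only $\tilde\OO(\varepsilon^{-1})$ and $\tilde\OO(\varepsilon^{-1/2})$ rounds, which is optimal. Local scaling therefore gives a quadratic saving in communication that deterministic global scaling cannot give.
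\end{abstract}

\section{Introduction}

\paragraph{Distributed optimization}
In federated learning, several clients hold different data and jointly minimize the average of their losses \cite{fedavg}. Exchanging information usually costs much more than computing on a device. The number of communication rounds is therefore the main measure of efficiency.

\paragraph{Methods with local steps}
To save rounds, clients work for a long time between synchronizations. They may run gradient steps, as in Local SGD \cite{stich}, possibly corrected by control variates, as in SCAFFOLD \cite{scaffold} and ProxSkip \cite{proxskip}. They may also solve a regularized subproblem, as in DANE \cite{dane}, FedProx \cite{fedprox} and ADMM \cite{admm}.

\paragraph{Global and local preconditioners}
AdaGrad \cite{adagrad}, Adam \cite{adam} and OASIS \cite{oasis} rescale each step by a diagonal matrix. Chezhegov et al.\ \cite{savic} analyzed Local SGD with one such matrix, shared by all clients and updated at synchronizations, under the assumption $\alpha I\preceq D\preceq\Gamma I$. Their bounds are worse than those of unscaled Local SGD by a factor depending on $\Gamma/\alpha$. In their experiments, however, scaling helped, and for Adam a separate matrix on each client helped more. They left open both a proof that scaling improves convergence and a theory of local scaling.

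\paragraph{The choice of geometry}
For arbitrarily heterogeneous convex problems that are smooth in the Euclidean norm, accelerated gradient descent with no local work is already optimal within broad classes of methods \cite{arjevani,patel}. That setting leaves nothing for scaling to improve. The advantages of coordinate-wise methods are usually expressed in the $\ell_\infty$ norm \cite{adagrad,anisotropic,xie}, so we work in this geometry.

We set the following objectives:
\textit{
\begin{itemize}
\item Decide whether scaling can reduce the worst-case number of rounds of a local method.
\item Decide whether local scaling can do something that no rule for global scaling can.
\end{itemize}}

\section{Contributions and related works}

The results are summarized in Table~\ref{tab}.
\begin{itemize}
\item {\bf A lower bound for global scaling:}
With polynomially many clients, deterministic methods with a shared diagonal matrix are no better in the worst case than unscaled methods (Theorem~\ref{thm:lower}(a)). The matrix may depend on the whole history and may be arbitrarily ill-conditioned. Earlier analyses give upper bounds for particular adaptive methods \cite{reddi,savic,lodadac}. Wang et al.\ \cite{wang} showed that client optimizers can contract faster, but towards a biased fixed point, and proposed corrections. Cheng and Glasgow \cite{cheng} showed that Local Adam with averaged states can improve on its minibatch version for identical data. To our knowledge, no lower bound separating local scaling from the whole class of global rules was known.

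\item {\bf Lower bounds for bounded and predetermined scaling:}
The same conclusion holds for randomized methods with two clients if $\Gamma/\alpha$ is much smaller than the dimension, or if the matrices are chosen in advance (Theorem~\ref{thm:lower}(b),(c)).

\item {\bf A hard function that depends on the metric:}
For methods with no local work, the smooth lower bound $\tilde\Omega(1/\varepsilon)$ is due to Guzm\'an and Nemirovski \cite{gn}, and to Diakonikolas and Guzm\'an \cite{dg} for parallel randomized queries; see also \cite{nem94}. A client with unlimited local steps can minimize those functions in one round. Lower bounds for proximal oracles \cite{ws,graph} instead split a chain between clients. Such chains are hard for every diagonal metric, so they cannot separate one kind of scaling from another. Our function couples two chains. It reveals one link per round unless the matrix is much larger on a small block of coordinates than on the support of the next link. We borrow shifted linear pieces and random directions from \cite{nem94,gn,dg}. The idea of deciding adaptively which clients hold the rest of a chain comes from \cite{ws}.

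\item {\bf A matching rule for local scaling:}
To complete the separation, we give a method in the same class that needs quadratically fewer rounds (Theorem~\ref{thm:upper}). Its potential is a variant of Sherman's area-convex regularizer for box-simplex games \cite{sherman,jt}. Its updates are related to exponential multiplier methods \cite{tb} and projective splitting \cite{es}. Theorem~\ref{thm:tight} shows that both sides of the separation are tight up to logarithms.
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case number of rounds needed for accuracy $\varepsilon$, when the problem is as large as Theorems~\ref{thm:lower} and~\ref{thm:tight} require. Logarithms of $M$, $d$ and $1/\varepsilon$ are omitted.}
\label{tab}
\begin{tabular}{lcc}
\toprule
\textbf{Scaling} & \textbf{Lipschitz} & \textbf{Smooth}\\
\midrule
None, bounded or predetermined & $G^2R^2/\varepsilon^2$ & $LR^2/\varepsilon$\\
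Global (deterministic methods) & $G^2R^2/\varepsilon^2$ & $LR^2/\varepsilon$\\
Local & $GR/\varepsilon$ & $\sqrt{LR^2/\varepsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries, requirements and notations}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}\Big\{f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big\},\qquad \X=[-R,R]^d,
\end{equation}
where $M\ge2$ and the convex function $f_m:\R^d\to\R$ is held by client $m$. We denote a solution by $x_*$ and write $f_*=f(x_*)$. No similarity between the clients is assumed. We use one of two regularity conditions.

\begin{assumption}\label{as:lip}
For all $m$ and all $x,y\in\R^d$, $\ |f_m(x)-f_m(y)|\le G\norm{x-y}_\infty$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $f_m$ is differentiable, and for all $x,y\in\R^d$,
\[
f_m(x)-f_m(y)-\ev{\nabla f_m(y),x-y}\le\frac L2\norm{x-y}_\infty^2 .
\]
\end{assumption}

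Gradients are exact. For a positive diagonal matrix $D$ with entries $D_l$, we write $\norm{x}_D^2=\ev{x,Dx}$. The map $\clip_a$ projects each coordinate onto $[-a,a]$. We write $\avg_m$ for the average over clients. Products, quotients and scalar functions of vectors are taken coordinate-wise.

\section{Global scaling versus local scaling}

We first describe the class of methods, then the kinds of scaling, and then the complexity of each kind.

\subsection{Scaled local methods}

Consider a client with a positive diagonal matrix $D$. A \emph{task} consists of a vector $b\in\R^d$, a number $\lambda\ge0$, and one of two modes.
\begin{itemize}
\item \emph{Local steps.} Given $x^0\in\X$, an integer $H\ge0$ and stepsizes $0<\gamma_i\le\min_lD_l/L$, the client computes the points $x^0,\dots,x^H$, where
\begin{equation}\label{eq:steps}
x^{i+1}=\clip_R\left(\frac{x^i-\gamma_iD^{-1}(\nabla f_m(x^i)-b)}{1+\gamma_i\lambda}\right).
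\end{equation}
\item \emph{Exact solve.} For $\lambda>0$, the client computes the point
\begin{equation}\label{eq:exact}
\argmin_{x\in\X}\Big\{f_m(x)-\ev{b,x}+\frac\lambda2\norm{x}_D^2\Big\}.
\end{equation}
\end{itemize}
The update \eqref{eq:steps} is the proximal gradient step for \eqref{eq:exact} in the norm $\norm{\cdot}_D$. Its stepsize condition is the usual one and is weaker than the condition $\gamma\le\alpha/(4L)$ in \cite{savic}. Under Assumption~\ref{as:lip} there is no $L$, and the first mode is limited to $H=0$. A \emph{scaled local method} is any instance of Algorithm~\ref{alg:template}.

\begin{algorithm}[h]
\caption{Scaled local method}\label{alg:template}
\begin{algorithmic}[1]
\REQUIRE number of rounds $T$, budget $K$ of points per client and round
\FOR{$t=1,\dots,T$}
\STATE using all earlier reports, the server chooses for each client $m$ a diagonal matrix $D_m^t\succ0$ and a list of tasks with at most $K$ points in total
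\STATE each client $m$ runs its tasks with the matrix $D^t_m$
\STATE each client reports all its points, together with the germ of $f_m$ at each of them
\ENDFOR
\STATE the server outputs a point $\hat x\in\X$
\end{algorithmic}
\end{algorithm}

Two functions have the same germ at a point if they agree near it. The reports thus include values, gradients and, where they exist, Hessians. Computation on the server is unrestricted. Our lower bounds depend on $K$ only through $\ln K$.

With $\lambda=0$ and $b=0$ we obtain the projected full-gradient version of the algorithm of \cite{savic}, and also methods with an adaptive server \cite{reddi}. A nonzero $b$ gives the control variates of SCAFFOLD and ProxSkip. Exact solves give DANE, FedProx and ADMM. Tasks with $H=0$ give methods with no local work.

\subsection{Preconditioning}

We call the scaling
\begin{itemize}
\item \emph{global} if $D_1^t=\dots=D_M^t$ in every round;
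\item \emph{$\rho$-bounded} if every $D^t_m$ has condition number at most $\rho$, as is the case when $\alpha I\preceq D^t_m\preceq\Gamma I$ and $\rho=\Gamma/\alpha$;
\item \emph{predetermined} if the $D_m^t$ are nonrandom matrices fixed before the first round.
\end{itemize}
In all three cases the tasks, including their stepsizes, may still depend on the client and on the history. \emph{Local scaling} means that none of these restrictions is imposed.

Algorithm~\ref{alg:cosh} is a method with local scaling. It is written for $R=1$, which can be arranged by rescaling $x$. The vector $\theta_m$ accumulates the disagreement between client $m$ and the others. The entries of $D_m$ grow exponentially in the coordinates where this disagreement persists, and they shrink when it is reversed. The task in line~\ref{ln:task} corresponds to minimizing $f_m(x)-\ev{c_m+h_m,x}+\frac12\norm{x-z}^2_{D_m}$ over $\X$.

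\begin{algorithm}[h]
\caption{Local scaling by accumulated disagreement}\label{alg:cosh}
\begin{algorithmic}[1]
\REQUIRE $T$, $\alpha>0$, shifts $c_m\in\R^d$ with $\sum_mc_m=0$; initially $s=0$ and $\theta_m=0$ in $\R^d$
\FOR{$t=1,\dots,T$}
\STATE $D_m=\alpha\diag(\cosh\theta_m)$, \quad $W=\alpha\avg_m\cosh\theta_m$, \quad $U=\sqrt{s^2+W^2}$
\STATE $z=2s/U$, \quad $h_m=2\alpha(W/U)\sinh\theta_m$
\STATE client $m$ runs a task with $\lambda=1$ and $b=c_m+h_m+D_mz$; its last point is $x_m^t$ \label{ln:task}
\STATE $s\leftarrow s+\frac16\avg_mD_m(x_m^t-z)$, \quad $\theta'_m=\theta_m-\frac16(x^t_m-z)$
\STATE $\theta_m\leftarrow\theta'_m-\frac12\ln\big(\sum_je^{\theta'_j}\big/\sum_je^{-\theta'_j}\big)$ \label{ln:center}
\ENDFOR
\STATE output $\hat x=\frac1T\sum_{t=1}^T\avg_mx_m^t$
\end{algorithmic}
\end{algorithm}

For smooth problems we use a \emph{restarted version}. Stage $j=0,1,2,\dots$ starts from the output $\tilde x$ of the previous stage, with $\tilde x=0$ at first. It spends one round computing $c_m=\nabla f_m(\tilde x)-\nabla f(\tilde x)$. It then runs Algorithm~\ref{alg:cosh} afresh for $2^j$ rounds, with $\alpha=L/(2^jd)$ and local steps of size $\alpha/L$.

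\subsection{Complexity analysis}

Below, $c$ and $C$ are positive absolute constants, and $\ell=\ln(2MKT)$.

\subsubsection{Restricted scaling}

The following theorem is our main result.

\begin{theorem}\label{thm:lower}
Consider a scaled local method with $T$ rounds in one of the following situations:
\begin{enumerate}
\item[(a)] the scaling is global, the method is deterministic, $M\ge CT^8\ell$ and $d\ge CMT^3\ell$;
\item[(b)] the scaling is $\rho$-bounded, $M=2$ and $d\ge C\rho T^8\ell$;
\item[(c)] the scaling is predetermined, $M=2$ and $d\ge CT^8\ell$.
\end{enumerate}
In (b) and (c) the method may be randomized. Then there are problems \eqref{eq:problem} satisfying Assumption~\ref{as:lip} and Assumption~\ref{as:smooth}, respectively, on which
\[
\E f(\hat x)-f_*\ge\frac{c\,GR}{\sqrt T}
\qquad\text{and}\qquad
\E f(\hat x)-f_*\ge\frac{c\,LR^2}{T\ln(2T)} .
\]
\end{theorem}

\subsubsection{Local scaling}

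\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:lip}, Algorithm~\ref{alg:cosh} with exact solves, $c_m=0$ and $\alpha=G/d$ (after rescaling to $R=1$) satisfies
\[
f(\hat x)-f_*\le\frac{12\,GR\ln(3Md)}{T}.
\]
Its matrices have condition number $\OO(Md\ln(3Md))$.
\item[(b)] Under Assumption~\ref{as:smooth}, run the restarted version for $T\ge2$ rounds with a suitable $H=\OO(dT(T+\ln d))$. The output of the last completed stage satisfies
\[
f(\hat x)-f_*\le\frac{C\,LR^2\ln^2(3Md)}{T^2}.
\]
\end{enumerate}
\end{theorem}

Substituting polynomial sizes into the two theorems gives the separation.

\begin{corollary}
Let $T$ be sufficiently large, and let $M=T^9$, $d=T^{13}$ and $K=T^{16}$. Under Assumption~\ref{as:smooth}, a deterministic method with local scaling has worst-case error $\OO(LR^2\ln^2T/T^2)$. Every deterministic method with global scaling has worst-case error $\Omega(LR^2/(T\ln T))$. Under Assumption~\ref{as:lip}, the corresponding bounds are $\OO(GR\ln T/T)$ and $\Omega(GR/\sqrt T)$.
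\end{corollary}

Standard arguments show that the gap cannot be larger, up to logarithms.

\begin{theorem}\label{thm:tight}
Under Assumption~\ref{as:lip} and Assumption~\ref{as:smooth}, respectively:
\begin{enumerate}
\item[(a)] if $d\ge CT^3\ell$, every randomized scaled local method has worst-case expected error at least $cGR/T$ and $cLR^2/T^2$;
\item[(b)] there are deterministic methods with $D^t_m=I$ whose errors are $\OO\big(GR\sqrt{\ln(Md)/T}\big)$ and $\OO(LR^2/T)$.
\end{enumerate}
\end{theorem}

\section{Discussion}

\subsection{Interpretation of our results}

\begin{itemize}
\item \textbf{Why one matrix is not enough.} In the hard problem, a client can reduce its loss in two ways. It can move a small private block of coordinates, a move that another client opposes. It can also move many coordinates in a direction that helps everyone. Local training takes the first route unless the matrix makes the private block relatively expensive. A local matrix can do this for every client at once. A shared matrix cannot make every block expensive relative to all the others.

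\item \textbf{The number of clients.} For $M=2$, line~\ref{ln:center} gives $\theta_1=-\theta_2$, so Algorithm~\ref{alg:cosh} has global scaling. With two clients, global scaling therefore beats no scaling quadratically. In general, $M$ global rounds can simulate one local round. Hence Theorem~\ref{thm:lower}(a) must require $M$ to be polynomial in $T$, up to logarithms. We have not optimized the exponent.

\item \textbf{The size of $\Gamma/\alpha$.} For two clients and Lipschitz losses, a ratio of order $d\ln d$ gives the full speed-up, while a ratio below $d/(CT^8\ell)$ gives none. The required ratio is thus linear in the dimension, up to logarithms and powers of $T$.
\end{itemize}

\subsection{Discussion of results from \cite{savic}}

The estimates in \cite{savic} deteriorate as $\Gamma/\alpha$ grows, and the authors suggest that a particular preconditioner might give an improvement. In our setting, Theorem~\ref{thm:lower}(b) excludes such an improvement for every rule whose ratio $\Gamma/\alpha$ is independent of the dimension. A large ratio is necessary for scaling to help. Theorems~\ref{thm:lower}(a) and~\ref{thm:upper} give a worst-case counterpart to the advantage of local scaling that they observed.

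The settings differ. The analysis in \cite{savic} is stochastic, unconstrained and Euclidean. As in their analyzed algorithm, our matrices stay fixed between synchronizations and our local steps have no momentum. Their experimental local variant changes the matrix at every step, which our lower bounds do not cover. We also do not claim that Adam attains the rates of Theorem~\ref{thm:upper}.

\section{Conclusion}

In the $\ell_\infty$ geometry, diagonal scaling reduces the communication complexity of local methods quadratically. For deterministic methods, this gain disappears if the matrices are shared among many clients, have bounded condition number, or are fixed in advance. The last two statements also hold for randomized methods. Our proof for global scaling chooses the problem in response to the matrices, and we do not know the complexity of randomized global scaling. The exact dependence on $M$ is also open.

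\appendix

\section{Basic facts}

Rescaling $x$, or multiplying all $f_m$ by a positive constant, turns a scaled local method into another one with the same kind of scaling. We therefore take $R=1$ in all proofs. We use the following standard facts.
\begin{enumerate}
\item[(F1)] (Hoeffding.) For a vector $\sigma$ of independent uniform signs, $\Pr(|\ev{a,\sigma}|\ge t)\le2\exp(-t^2/(2\norm a_2^2))$. The mean of $k$ independent variables in $[-\frac12,\frac12]$ falls at least $t$ below its expectation with probability at most $e^{-2kt^2}$.
\item[(F2)] Assumption~\ref{as:smooth} implies the same inequality with $\norm{\cdot}_2$ in place of $\norm{\cdot}_\infty$. Together with convexity, it also implies
\[
\norm{\nabla f_m(x)-\nabla f_m(y)}_1^2\le2L\big(f_m(x)-f_m(y)-\ev{\nabla f_m(y),x-y}\big).
\]
\item[(F3)] Let $\Omega$ be continuous and $\mu$-strongly convex in $\norm{\cdot}_1$ on a compact convex set. Then $\xi\mapsto\max_q\{\ev{q,\xi}-\Omega(q)\}$ is $(1/\mu)$-smooth in $\norm{\cdot}_\infty$, and its gradient is the maximizer.
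\item[(F4)] A point minimizes a differentiable convex function on a simplex if and only if each of its positive coordinates has the smallest partial derivative.
\end{enumerate}
The Huber function $\chi_\kappa$ is defined by $\chi_\kappa(0)=0$ and $\chi_\kappa'(t)=\clip_1(t/\kappa)$. It is nonnegative, convex and $(1/\kappa)$-smooth, and $|t|-\kappa/2\le\chi_\kappa(t)\le|t|$.

\section{Proofs for restricted scaling}

\subsection{The hard function}

Let $N$ be the odd number in $\{T+2,T+3\}$. Put $\rho=1$ in cases (a) and (c) of Theorem~\ref{thm:lower}. Define
\[
\beta=\frac1{4\sqrt N},\qquad \omega=\frac1{4(N+1)},\qquad \delta=\frac{\beta\omega}2,\qquad \nu=\frac1{\ln N},
\]
\[
k=\Big\lceil\frac{512\ln(8MKN^2)}{\delta^2}\Big\rceil=\OO(T^3\ell),\qquad
n=\Big\lceil\frac{2^{13}\rho k}{\omega\delta^2}\Big\rceil=\OO(\rho T^7\ell).
\]
Take disjoint sets of coordinates $A,S_1,\dots,S_N$ with $|A|=k$ and $|S_j|=n$. Take vectors $u_1,\dots,u_N\in\{\pm\frac12\}^k$ and $v_1,\dots,v_N\in\{\pm1\}^n$. We write $x_S$ for the restriction of $x$ to $S$, in increasing order of the indices. Put
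\[
\HH(a)=\frac1k\sum_{l=1}^k\chi_{\beta/4}(a_l),\qquad B_j(x)=\frac1n\ev{v_j,x_{S_j}} .
\]
For $0\le r\le N$, define
\[
P^r(\xi)=\max\Big\{\sum_{j=1}^r\Big(q_j\xi_j-\frac\omega8\,\frac{q_j^{1+\nu}}{1+\nu}\Big):\ q\ge0,\ \sum_{j=1}^rq_j\le1\Big\}
\]
and
\begin{equation}\label{eq:F}
F^r(x)=\min_{p,\tau}\Big\{\HH\Big(x_A-\sum_{i=1}^rp_iu_i\Big)+\beta p_0+\delta\sum_{i=1}^rip_i+\frac{\delta\tau^2}{2\omega}+2\beta P^r(\xi)\Big\}.
\end{equation}
Here $(p_0,\dots,p_r,\tau)$ ranges over the probability simplex, and
\[
\xi_j=\tau+\sum_{j<i\le r}p_i-j\omega-B_j(x),\qquad 1\le j\le r.
\]
The function $F^r$ is nonnegative. It depends only on $A$ and on $(u_j,v_j,S_j)_{j\le r}$.

One can read \eqref{eq:F} as routing a unit of flow along a path. The amount $p_0$ is discarded, the amount $p_i$ leaves just before link $i$, and $\tau$ reaches the end. Leaving before link $i$ is cheap if $x_A$ has moved along $u_i$. Crossing link $j$ is cheap if $x_{S_j}$ has moved along $v_j$.

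\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:reg}
The function $F^r$ is convex. It satisfies Assumption~\ref{as:lip} with $G=2$ and Assumption~\ref{as:smooth} with
\[
L_0=\frac4\beta+\frac{16e\beta\ln N}\omega=\OO(\sqrt N\ln N).
\]
Let $(p,\tau)$ be a minimizer in \eqref{eq:F}, let $w=\sum_{i\ge1}p_iu_i$, and let $q=\nabla P^r(\xi)$. Then the only nonzero blocks of the gradient are
\begin{equation}\label{eq:grad}
\nabla_AF^r(x)=\frac1k\chi'_{\beta/4}(x_A-w),\qquad \nabla_{S_j}F^r(x)=-\frac{2\beta q_j}{n}v_j\quad(j\le r).
\end{equation}
\end{lemma}

\begin{proof}
Since $N\ge3$, we have $\nu<1$. For a feasible $q$ with positive entries, $\sum_jq_j^{1-\nu}\le N^\nu=e$. By Cauchy--Schwarz, $\norm h_1^2\le e\sum_jq_j^{\nu-1}h_j^2$ for every $h$. The regularizer in $P^r$ has Hessian $\frac{\omega\nu}8\diag(q^{\nu-1})$, so it is $\frac{\omega\nu}{8e}$-strongly convex in $\norm{\cdot}_1$. By (F3), $P^r$ is $(8e\ln N/\omega)$-smooth in $\norm{\cdot}_\infty$.

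Each $B_j$ is $1$-Lipschitz and $\HH$ is $(4/\beta)$-smooth in the same norm. Hence the expression $\Phi(x,p,\tau)$ in braces in \eqref{eq:F} is $L_0$-smooth in $x$. It is jointly convex, so $F^r$ is convex. If $(p,\tau)$ is a minimizer at $x$, then
\[
F^r(x')\le\Phi(x',p,\tau)\le F^r(x)+\ev{\nabla_x\Phi(x,p,\tau),x'-x}+\frac{L_0}2\norm{x'-x}_\infty^2 .
\]
Together with convexity, this gives differentiability, smoothness and \eqref{eq:grad}. Finally, $\norm{\nabla F^r}_1\le1+2\beta\le2$.
\end{proof}

\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item[(a)] If $B_j(x)=1$ for all $j\le r$, then $F^r(x)+\HH(x_A)\le\beta/4+2\norm{x_A}_1/k$.
\item[(b)] Suppose that some $\sigma\in\{\pm1\}^k$ satisfies $\ev{\sigma,u_i}\ge\beta k$ for all $i$. If $B_N(x)\le\omega/8$, then $F^N(x)+\HH(x_A)\ge\beta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $\tau=1$. Then all $\xi_j$ are negative, so $P^r(\xi)=0$. Also $\delta/(2\omega)=\beta/4$.

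For (b), take any feasible $(p,\tau)$ and let $w=\sum_{i\ge1}p_iu_i$. Then
\[
\HH(x_A-w)+\HH(x_A)\ge\frac{\norm w_1}k-\frac\beta4\ge\frac{\ev{\sigma,w}}k-\frac\beta4\ge\beta\sum_{i\ge1}p_i-\frac\beta4 .
\]
Testing $q=0$ and the $N$-th unit vector gives
\[
P^N(\xi)\ge(\xi_N-\omega/8)_+\ge(\tau-N\omega-\omega/4)_+\ge(\tau-1/4)_+ .
\]
The total is therefore at least $\beta(1-\tau)+2\beta(\tau-\frac14)_+-\frac\beta4\ge\frac\beta2$.
\end{proof}

The next lemma says when the links after the $r$-th are invisible.

\begin{lemma}\label{lem:agree}
Let $1\le r\le r'\le N$ and $y=\nabla_AF^r(x)$.
\begin{enumerate}
\item[(a)] If a minimizer in the definition of $F^r(x)$ has $\tau>0$, then $\delta\tau/\omega\le\delta r-\ev{y,u_r}$.
\item[(b)] Suppose that $|\ev{y,u_i}|<\delta/8$ and $|B_i(x)|<\omega/8$ for $r<i\le r'$, and that
\begin{equation}\label{eq:either}
|\ev{y,u_r}|<\delta/8\qquad\text{or}\qquad B_r(x)<3\omega/8 .
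\end{equation}
Then $F^{r'}=F^r$ in a neighborhood of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a minimizer $(p,\tau)$ for $F^r(x)$, and let $q=\nabla P^r(\xi)$ and $Q=\sum_jq_j$. The partial derivatives of $\Phi$ are
\[
\partial_{p_0}=\beta,\qquad
\partial_{p_i}=\delta i-\ev{y,u_i}+2\beta\sum_{j<i}q_j\quad(i\ge1),\qquad
\partial_\tau=\frac{\delta\tau}\omega+2\beta Q .
\]
If $\tau>0$, then $\partial_\tau\le\partial_{p_r}$ by (F4). This gives (a).

For (b), we first show that $\tau\le(r+\frac12)\omega$. We may assume $\tau>0$. Under the first alternative in \eqref{eq:either}, the bound follows from (a). Under the second, $\partial_\tau\le\partial_{p_0}$ gives $Q\le\frac12$. The constraint $Q\le1$ is then slack, so optimality of $q$ gives $\xi_r\le\frac\omega8q_r^\nu\le\frac\omega8$. Since $\xi_r=\tau-r\omega-B_r(x)$, the bound follows again.

Now extend $p$ by zeros and regard it as a candidate for $F^{r'}(x)$. For $j>r$ we have $\xi_j=\tau-j\omega-B_j(x)<0$. Hence $P^{r'}(\xi)=P^r(\xi)$, and the maximizer is $q$ extended by zeros. The old partial derivatives are unchanged. For $i>r$,
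\[
\partial_{p_i}=\delta i-\ev{y,u_i}+2\beta Q>\delta\Big(r+\frac12\Big)+2\beta Q\ge\partial_\tau .
\]
By (F4) the candidate is optimal, so $F^{r'}(x)=F^r(x)$. The hypotheses are strict inequalities between continuous functions of $x$, so they also hold near $x$.
\end{proof}

We now show that no task can violate \eqref{eq:either}, however many steps it contains. The \emph{free points} of a task are the points it produces on the zero function.

\begin{lemma}\label{lem:task}
Let $r\ge1$. Suppose that, for some $\bar D>0$,
\begin{equation}\label{eq:order}
D_l\le\bar D\quad(l\in A),\qquad D_l\ge\bar D/\rho\quad(l\in S_r).
\end{equation}
Consider a task whose stepsizes, if any, satisfy $\gamma_iL_0\le\min_lD_l$. Let $y^\circ=\clip_{1/k}(b_A)$. Suppose that $|\ev{y^\circ,u_r}|\le\delta/32$, and that $|B_r(x^\circ)|\le\omega/16$ at every free point $x^\circ$. Then every point produced by the task on $F^r$ satisfies \eqref{eq:either}.
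\end{lemma}

\begin{proof}
Let $x$ be a point of the task and $x^\circ$ the corresponding free point. For $l\in S_r$, put $e_l=v_{r,l}(x_l-x_l^\circ)$, where $v_{r,l}$ is the sign attached to $l$. Let $\bar e$ be the mean of the $e_l$. Then $B_r(x)=B_r(x^\circ)+\bar e$, so $\bar e\le\omega/4$ implies the second alternative in \eqref{eq:either}.

Clipping is monotone and $1$-Lipschitz. For local steps, \eqref{eq:steps} and \eqref{eq:grad} therefore give
\begin{equation}\label{eq:dev}
e_l^0=0,\qquad 0\le e_l^{i+1}\le\frac{1}{1+\gamma_i\lambda}\Big(e_l^i+\frac{2\beta\gamma_iq_r^i}{nD_l}\Big),
\end{equation}
where $q^i$ is the vector $q$ at $x^i$. An exact solve satisfies $x_l=\clip_1\big((b_l-\partial_lF^r(x))/(\lambda D_l)\big)$.

\medskip\noindent\emph{Case 1: $\lambda\bar D\ge\delta/(16k)$.}
In both modes $e_l\le2\beta/(n\lambda D_l)$; for local steps this follows from \eqref{eq:dev} by induction. Thus
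\[
\bar e\le\frac{32\beta\rho k}{n\delta}=\frac{64\rho k}{n\omega}\le\frac\omega4 .
\]

\medskip\noindent\emph{Case 2: $\lambda\bar D<\delta/(16k)$.}
For $x\in\X$, $y=\nabla_AF^r(x)$ and $l\in A$, put
\[
a_l=(|y_l-y^\circ_l|-\lambda\bar D)_+\le2/k .
\]
Suppose that $a_l>0$ and $y_l<y_l^\circ$. Then $y_l<1/k$, so \eqref{eq:grad} and $|w_l|\le\frac12$ give $x_l<\frac12+\frac\beta4$. Also $y^\circ_l>-1/k$, so $b_l\ge y^\circ_l$. Consequently
\begin{equation}\label{eq:push}
x_l<\frac34\qquad\text{and}\qquad y_l+\lambda D_lt-b_l\le-a_l\quad\text{for all }t\in[-1,1].
\end{equation}
The case $y_l>y^\circ_l$ is symmetric.

For an exact solve, \eqref{eq:push} contradicts optimality in the coordinate $l$. Hence $a=0$ and $\norm{y-y^\circ}_1\le\delta/16$. This gives $|\ev{y,u_r}|\le\delta/16$, which is the first alternative in \eqref{eq:either}.

It remains to treat local steps. We show that, beyond a threshold, $\bar e$ can grow only while a bounded energy decreases at a definite rate.

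Let $G_l=1/k$ on $A$, $G_l=2\beta/n$ on $S_1\cup\dots\cup S_r$, and $G_l=0$ elsewhere. Then $|\partial_lF^r|\le G_l$ everywhere. Let $\phi_l$ be a convex function with $\phi_l'(t)=\clip_{2G_l}(\lambda D_lt-b_l)$, and put
\[
\mathcal E(x)=F^r(x)+\sum_l\phi_l(x_l).
\]
The oscillation of $\mathcal E$ on $\X$ is at most $6\sum_lG_l\le6(1+2\beta N)\le7\sqrt N$.

Fix a step $i$. Write $\Delta=x^{i+1}-x^i$, $g=\nabla F^r(x^i)$ and $\pi_l=\lambda D_lx_l^{i+1}-b_l$, and evaluate $a$ at $x^i$. The number $x_l^{i+1}$ minimizes over $[-1,1]$ a quadratic whose derivative is
\[
g_l+\lambda D_lt-b_l+D_l(t-x_l^i)/\gamma_i .
\]
This has two consequences. First, for all $l$,
\begin{equation}\label{eq:opt}
(g_l+\pi_l)\Delta_l\le-D_l\Delta_l^2/\gamma_i .
\end{equation}
Second, since $\gamma_ia_l/D_l\le2/(kL_0)\le\frac14$, \eqref{eq:push} gives
\begin{equation}\label{eq:move}
|\Delta_l|\ge\gamma_ia_l/D_l\qquad(l\in A).
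\end{equation}

Let $J=\{l:|\pi_l|\le2G_l\}$. Move the coordinates in $J$ first and the others afterwards. Smoothness and the bounds $G_l$ give
\[
F^r(x^{i+1})-F^r(x^i)\le\sum_{l\in J}\Big(g_l\Delta_l+\frac{D_l\Delta_l^2}{2\gamma_i}\Big)+\sum_{l\notin J}G_l|\Delta_l| .
\]
By convexity, $\phi_l$ increases by at most $\phi_l'(x^{i+1}_l)\Delta_l$. For $l\in J$ this equals $\pi_l\Delta_l$. For $l\notin J$ it equals $-2G_l|\Delta_l|$, because \eqref{eq:opt} and $|g_l|<|\pi_l|$ force $\pi_l\Delta_l\le0$. Using \eqref{eq:opt}, then \eqref{eq:move} and $G_l\ge a_l/2$ on $A$, we obtain
\begin{equation}\label{eq:energy}
\mathcal E(x^i)-\mathcal E(x^{i+1})\ge\sum_{l\in J}\frac{D_l\Delta_l^2}{2\gamma_i}+\sum_{l\notin J}G_l|\Delta_l|
\ge\sum_{l\in A}\frac{\gamma_ia_l^2}{2D_l}\ge\frac{\gamma_i\norm a_1^2}{2k\bar D}.
\end{equation}

Call step $i$ \emph{active} if $q_r^i>0$ and $\bar e^{\,i}\ge3\omega/16$. At an active step $B_r(x^i)\ge\omega/8$. Moreover $\xi_r>0$, since otherwise setting $q_r=0$ would increase the objective in $P^r$. Hence $\tau>(r+\frac18)\omega$, and Lemma~\ref{lem:agree}(a) gives $-\ev{y,u_r}>\delta/8$. Therefore
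\[
\norm{y-y^\circ}_1\ge2\,|\ev{y-y^\circ,u_r}|\ge\frac{3\delta}{16},\qquad\text{and so}\qquad\norm a_1\ge\frac\delta8 .
\]
Summing \eqref{eq:energy} over all steps gives
\[
\sum_{i\text{ active}}\gamma_i\le\frac{896\,k\bar D\sqrt N}{\delta^2}.
\]
By \eqref{eq:dev}, $\bar e$ increases only when $q_r^i>0$. Each increase is at most $2\beta/(nL_0)\le1/n$, and it is also at most $2\beta\rho\gamma_i/(n\bar D)$. Starting from the last iterate at which $\bar e<3\omega/16$, we conclude that every iterate satisfies
\[
\bar e\le\frac{3\omega}{16}+\frac1n+\frac{448\,\rho k}{n\delta^2}\le\frac\omega4 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Draw all entries of $u_1,\dots,u_N$ and $v_1,\dots,v_N$ independently and uniformly. If the method is randomized, condition on its seed. We define a simulated run and a final problem. We then show that, with probability at least $\frac12$, the simulated run is the true run on that problem and its output is inaccurate.

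\medskip\noindent\emph{Simulation in cases (b) and (c).}
In case (b), take any disjoint sets $A,S_1,\dots,S_N$. In case (c), for $r=1,\dots,N$ in turn, let $S_r$ consist of the $n$ unused coordinates with the largest entries of $D_1^r$. Here $D_1^r=I$ for $r>T$. Then let $A$ be any $k$ remaining coordinates. In both cases $d\ge k+Nn$ suffices, and $D_1^r$ satisfies \eqref{eq:order} in round $r$.

The final problem is $f_1=F^N$ and $f_2(x)=\HH(x_A)$. In round $r$ of the simulation, client~1 uses $F^r$ and client~2 uses $f_2$.

\medskip\noindent\emph{Simulation in case (a).}
Let $M'=\lfloor M/2\rfloor$. For large $C$ we have $M'\ge6Nn$ and $d\ge M'k$. Fix disjoint blocks $A_1,\dots,A_{M'}$ of size $k$, and write $F_m^r$ for \eqref{eq:F} with $A=A_m$. Client $M'+m$ always uses $\HH(x_{A_m})$. If $M$ is odd, the last client uses the zero function. Clients $1,\dots,M'$ are initially \emph{alive}.

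In round $r$, the method announces its shared matrix $D^r$. Select the $n$ alive clients with the largest values of $\max_{l\in A_m}D^r_l$. Form $S_r$ by taking one maximizing coordinate from the block of each selected client. Break all ties by index. The selected clients are \emph{retired}: their final function is $F_m^{r-1}$, and they use it from this round on. The clients that remain alive use $F^r_m$ in this round. For each of them, \eqref{eq:order} holds with $\rho=1$ and $\bar D=\min_{l\in S_r}D_l^r$.

For $r=T+1,\dots,N$, make the same selection with $D^r=I$. Each client alive at the end receives the final function $F_m^N$. Whenever $F_m^r$ is used, the sets $A_m,S_1,\dots,S_r$ are disjoint, as the construction requires.

\medskip\noindent\emph{A good event.}
In cases (b) and (c), regard client~1 as always alive. Consider the following conditions in the simulated run. The first two are imposed for every round $r\le T$ and every client that uses a function $F^r$ in that round.
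\begin{enumerate}
\item Each task satisfies $|\ev{y^\circ,u_r}|<\delta/32$, and each of its free points satisfies $|B_r(x^\circ)|<\omega/16$.
\item Each reported point $x$ satisfies $|\ev{\nabla_AF^r(x),u_i}|<\delta/32$ and $|B_i(x)|<\omega/16$ for all $i>r$.
\item The output satisfies $|B_N(\hat x)|<\omega/16$.
\item The vector $\sigma=\operatorname{sign}(\sum_ju_j)$ satisfies $\ev{\sigma,u_i}\ge\beta k$ for all $i$.
\end{enumerate}
The set $S_i$, the tasks of round $i$, and all reports of earlier rounds are determined by $(u_j,v_j)_{j<i}$. The output is determined by $(u_j,v_j)_{j\le T}$. Hence, in each inequality of conditions 1--3, the vector paired with $u_i$ or $v_i$ is independent of it. A vector paired with $u_i$ has entries of magnitude at most $1/k$, and a vector paired with $v_i$ has entries of magnitude at most $1/n$. Since $n\omega^2\ge k\delta^2$, (F1) shows that each inequality fails with probability at most $2\exp(-k\delta^2/512)$.

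For condition 4, let $Z$ be a sum of $N$ independent uniform signs. H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{N/3}$. By symmetry in $i$,
\[
\E[\sigma_lu_{i,l}]=\frac{\E|Z|}{2N}\ge1.15\,\beta .
\]
These variables are independent over $l$. By (F1), each inequality of condition 4 fails with probability at most $\exp(-2k(0.15\beta)^2)\le\exp(-k\delta^2/512)$.

There are at most $2MKNT+N+1\le2MKN^2$ inequalities in total. By the choice of $k$, they all hold with probability at least $\frac12$.

\medskip\noindent\emph{Consistency.}
On the good event, Lemma~\ref{lem:task} gives \eqref{eq:either} at every point reported by an alive client in round $r$. The final function of that client is $F^{r'}$ for some $r'\ge r$. By Lemma~\ref{lem:agree}(b), it agrees with $F^r$ near each of these points.

Local steps on the final function therefore produce the same iterates, by induction on the step. A simulated exact solve satisfies the optimality conditions for the final function, and the minimizer is unique. The reported germs also coincide. By induction on the round, the simulated run is the true run.

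\medskip\noindent\emph{The error.}
Let $x^\sharp\in\X$ equal $v_j$ on $S_j$ for every $j$, and zero elsewhere. In cases (b) and (c), Lemma~\ref{lem:gap} gives
\[
f(\hat x)-f(x^\sharp)\ge\frac12\Big(\frac\beta2-\frac\beta4\Big)=\frac\beta8
\]
on the good event. The final problem does not depend on the seed. Averaging over the seed and the vectors shows that some fixed problem has expected error at least $\beta/16$.

In case (a), fix vectors in the good event, and pair client $m$ with client $M'+m$. By Lemma~\ref{lem:gap}, a pair whose first client is never retired contributes at least $\beta/4$ to $M(f(\hat x)-f(x^\sharp))$. Each of the other $Nn$ pairs has value at least $0$ at $\hat x$ and at most $\beta/4+2/k\le\beta/2$ at $x^\sharp$. Hence
\[
f(\hat x)-f_*\ge\frac{(M'-3Nn)\beta}{4M}\ge\frac\beta{24}.
\]

In all cases the error is at least $\beta/24$, and by Lemma~\ref{lem:reg} the functions have $G=2$ and $L=L_0$. Rescaling gives the lower bounds $GR\beta/48$ and $LR^2\beta/(24L_0)$, which have the stated orders.
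\end{proof}

\section{Proofs for local scaling}

\subsection{Auxiliary lemmas}

In a round of Algorithm~\ref{alg:cosh}, put $g_m=h_m+D_m(z-x_m^t)$ and $\tilde f_m=f_m-\ev{c_m,\cdot}$. We call $x_m^t$ \emph{$\zeta$-accurate} if
\begin{equation}\label{eq:acc}
\tilde f_m(x_m^t)-\tilde f_m(u)\le\ev{g_m,x_m^t-u}+\zeta\qquad\text{for all }u\in\X .
\end{equation}
An exact solve is $0$-accurate, by its optimality condition.

\begin{lemma}\label{lem:pot}
Suppose that all $x_m^t$ are $\zeta$-accurate. Let $\bar x_m=\frac1T\sum_tx_m^t$, and let $\Theta=\max_m\norm{\theta_m}_\infty$ after round $T$. Then
\[
\max_m\norm{\bar x_m-\hat x}_\infty\le\frac{12\Theta}T,\qquad
\avg_m\tilde f_m(\bar x_m)-f_*\le\frac{12\alpha d}T-\frac{5\alpha e^\Theta}{MT}+\zeta .
\]
\end{lemma}

\begin{proof}
Put $\eta=\frac16$. Line~\ref{ln:center} subtracts the common vector $\vartheta$ that minimizes $\avg_m\cosh(\theta'_m-\vartheta)$ in every coordinate. It therefore does not increase $W$, and it ensures that $\sum_m\sinh\theta_m=0$. In particular $\sum_mh_m=0$ in every round. At the end of the run, $\theta_m-\theta_j=-\eta T(\bar x_m-\bar x_j)$. This proves the first claim.

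For the second claim, use the potential
\[
V=2\sum_l\sqrt{s_l^2+W_l^2}-\ev{s,x_*}.
\]
Fix a round and a coordinate, and omit their indices. Let $\Delta_m=-\eta(x_m-z)$ and $Y=\avg_mD_m(x_m-z)^2$. Since $|z|\le2$, we have $|\Delta_m|\le\frac12$. For $|\Delta|\le\frac12$,
\[
|\cosh(\theta+\Delta)-\cosh\theta-\Delta\sinh\theta|\le(e^{|\Delta|}-1-|\Delta|)\cosh\theta\le0.6\,\Delta^2\cosh\theta .
\]
In particular, $|\cosh(\theta+\Delta)-\cosh\theta|\le1.3|\Delta|\cosh\theta$.

Let $\Delta s$ and $\Delta W$ be the changes of $s$ and $W$ before line~\ref{ln:center}. These estimates and Cauchy--Schwarz give
\[
\Delta W\le\alpha\avg_m\Delta_m\sinh\theta_m+0.6\eta^2Y,\qquad
(\Delta W)^2\le1.69\,\eta^2WY,\qquad(\Delta s)^2\le\eta^2WY .
\]
By concavity of the square root and $W\le U$, the quantity $2\sqrt{s^2+W^2}$ increases by at most
\[
\frac{2s\Delta s+2W\Delta W+(\Delta s)^2+(\Delta W)^2}U\le z\Delta s+\avg_mh_m\Delta_m+3.89\,\eta^2Y .
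\]
We have $3.89\,\eta\le1$. Also $\Delta s=-\eta\avg_mg_m$, because $\sum_mh_m=0$. Summing over the coordinates, we find that $V$ increases in one round by at most
\[
\eta\avg_m\Big[\ev{g_m,x_*-z}-\ev{h_m,x_m^t-z}+\norm{x^t_m-z}^2_{D_m}\Big]=-\eta\avg_m\ev{g_m,x_m^t-x_*}.
\]
Initially $V=2\alpha d$. Since $|s_l|+\sqrt3W_l\le2\sqrt{s_l^2+W_l^2}$, the final value satisfies
\[
V\ge\sqrt3\sum_lW_l\ge\frac{\sqrt3\,\alpha e^\Theta}{2M}.
\]
Sum over the rounds, apply \eqref{eq:acc} with $u=x_*$, and divide by $\eta T$. The claim follows from convexity, $\avg_m\tilde f_m(x_*)=f_*$ and $3\sqrt3\ge5$.
\end{proof}

\begin{lemma}\label{lem:inner}
Under Assumption~\ref{as:smooth}, run Algorithm~\ref{alg:cosh} for $T$ rounds with $\alpha=L/(dT)$ and stepsize $\gamma=\alpha/L$. Then $H=\OO(dT(T+\ln d))$ local steps from any point of $\X$ give an $(L/T^2)$-accurate point.
\end{lemma}

\begin{proof}
Write $D=D_m\succeq\alpha I$. The stepsize is admissible, and $f_m$ is convex and $(1/\gamma)$-smooth in $\norm{\cdot}_D$. Hence $x\mapsto x-\gamma D^{-1}\nabla f_m(x)$ is nonexpansive in this norm, and \eqref{eq:steps} is a contraction with factor $(1+\gamma)^{-1}$. The diameter of $\X$ in this norm is $2\sqrt{\tr D}$. Thus $\Delta=x^H-x^{H-1}$ satisfies $\norm\Delta_D\le2(1+\gamma)^{1-H}\sqrt{\tr D}$.

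For $u\in\X$, convexity, smoothness and the optimality of the last step give
\begin{align*}
f_m(x^H)-f_m(u)&\le\ev{\nabla f_m(x^{H-1}),x^H-u}+\frac{\norm\Delta_D^2}{2\gamma}\\
&\le\ev{b-Dx^H,x^H-u}+\frac1\gamma\Big(\ev{D\Delta,u-x^H}+\frac12\norm\Delta_D^2\Big).
\end{align*}
Since $b-Dx^H=c_m+g_m$, this is \eqref{eq:acc} with $\zeta=6\gamma^{-1}(1+\gamma)^{1-H}\tr D$.

In each coordinate, $\sum_m\sinh\theta_m=0$, and the numbers $\theta_m$ differ by at most $T/3$. Hence $\norm{\theta_m}_\infty\le T/3$ and $\tr D\le\alpha de^{T/3}$. So $\zeta\le6dLe^{T/3}(1+\gamma)^{1-H}$, with $\gamma=1/(dT)$. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
(a) Lemma~\ref{lem:pot} and Assumption~\ref{as:lip} give
\[
0\le f(\hat x)-f_*\le\frac GT\Big(12+12\Theta-\frac{5e^\Theta}{Md}\Big).
\]
The maximum of the bracket over $\Theta$ is $12\ln(12Md/5)$, which proves the rate. The iterates do not depend on the horizon, so the bracket is nonnegative after every round. Thus $e^\Theta\le\frac{12}5Md(1+\Theta)$, and $e^\Theta=\OO(Md\ln(3Md))$. This bounds the condition numbers.

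(b) Consider a stage of length $T'$. Put
\[
E=f(\hat x)-f_*,\qquad \tilde E=f(\tilde x)-f_*-\ev{\nabla f(x_*),\tilde x-x_*}.
\]
Optimality of $x_*$ gives $\ev{\nabla f(x_*),x-x_*}\ge0$ on $\X$. Therefore (F2) and Jensen's inequality imply
\[
\avg_m\norm{\nabla f_m(\hat x)-\nabla f_m(\tilde x)}_1\le\sqrt{2LE}+\sqrt{2L\tilde E}.
\]
Using convexity, $\avg_m(\hat x-\bar x_m)=0$ and Lemma~\ref{lem:pot}, we get
\begin{align*}
f(\hat x)-\avg_m\tilde f_m(\bar x_m)&\le\avg_m\ev{\nabla f_m(\hat x)-\nabla f_m(\tilde x),\hat x-\bar x_m}\\
&\le\Big(\sqrt{2LE}+\sqrt{2L\tilde E}\Big)\frac{12\Theta}{T'}\le\frac{E+\tilde E}9+\frac{1296\,L\Theta^2}{T'^2}.
\end{align*}
Together with Lemmas~\ref{lem:pot} and~\ref{lem:inner}, this gives
\[
E\le\frac{E+\tilde E}9+\frac L{T'^2}\Big(13+1296\,\Theta^2-\frac{5e^\Theta}{Md}\Big).
\]
If $\Theta\le2\ln(Md)$, the bracket is $\OO(\ln^2(3Md))$. Otherwise $e^\Theta/(Md)\ge e^{\Theta/2}$, and the bracket is at most an absolute constant. Hence $E\le\tilde E/8+\Lambda/T'^2$, where $\Lambda=C'L\ln^2(3Md)$ for an absolute constant $C'\ge1$.

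In stage $0$ we have $\tilde E\le L/2$. In each later stage, $\tilde E$ is at most the error of the previous stage. By induction, the error after stage $j$ is at most $2\Lambda/4^j$. Stage $j$ takes $2^j+1$ rounds, so the last completed stage has $2^j\ge T/8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
(a) We adapt the chain of \cite{ws}. Let $N=T+1$ and $\kappa=1/(8N)$. Take disjoint sets $S_1,\dots,S_N$ of size $n=\lfloor d/N\rfloor$ and independent uniform sign vectors $v_j$. Define $B_j$ as before, and put $B_0\equiv1$ and $\psi(t)=\chi_\kappa((t-\kappa)_+)$. Give each of the functions
\[
\frac1N\sum_{j\le N,\ j\text{ odd}}\psi(B_{j-1}-B_j),\qquad\frac1N\sum_{2\le j\le N,\ j\text{ even}}\psi(B_{j-1}-B_j)
\]
to $\lfloor M/2\rfloor$ clients, and give any remaining client the zero function. These functions are convex, with $G\le2$ and $L\le4/\kappa=32N$. They vanish at the point that equals $v_j$ on every $S_j$, so $f_*=0$.

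Simulate round $r$ using only the terms with $j\le r$. The tasks of that round depend only on the seed and on $v_1,\dots,v_{r-1}$. If a term $j$ of a client is omitted, then $j-1\ge r$, and all retained terms of that client have index at most $j-2$. The client's points are therefore independent of $v_{j-1}$ and $v_j$. Likewise, $\hat x$ is independent of $v_N$.

By (F1), each of the corresponding values $B_i$ has magnitude below $\kappa/2$, except with probability $2\exp(-n\kappa^2/8)$. There are at most $2MKNT+1$ such values. For large $C$, they are all below $\kappa/2$ in magnitude with probability at least $\frac12$. On this event the omitted terms vanish near all reported points, so the simulation is the true run. Since $\psi(t)\ge t-3\kappa/2$,
\[
f(\hat x)\ge\frac13\Big(\frac{1-B_N(\hat x)}N-\frac{3\kappa}2\Big)\ge\frac1{12N}.
\]
Averaging over the signs and rescaling gives both bounds.

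(b) Under Assumption~\ref{as:smooth}, use the Frank--Wolfe method. It needs one gradient of $f$ per iteration. On a set of diameter $\Delta$ in the norm of smoothness, its error after $T$ iterations is at most $2L\Delta^2/(T+2)$ \cite[Theorem 1]{jaggi}. Here $\Delta=2$.

Under Assumption~\ref{as:lip}, use dual decomposition. The server runs exponential weights over the $M^2d$ triples $(m,j,l)$, with payoffs $x^t_{m,l}-x^t_{j,l}\in[-2,2]$. For every sequence of payoffs, the regret is at most $4\sqrt{T\ln(M^2d)/2}$ \cite[Theorem 2.2]{cbl}. Given the current distribution $\pi^t$, the clients minimize
\[
\avg_m\Big(f_m(x_m)+\frac\lambda2\norm{x_m}_2^2\Big)+G\,\E_{(m,j,l)\sim\pi^t}[x_{m,l}-x_{j,l}]
\]
over $\X^M$, with $\lambda=G/(dT)$. This problem separates into exact solves with $D=I$. Its value is at most $f_*+G/(2T)$, as the choice $x_m=x_*$ shows.

Let $\bar x_m$ be the time average of the points of client $m$, and let $\hat x=\avg_m\bar x_m$. Assumption~\ref{as:lip}, convexity and the regret bound give
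\[
f(\hat x)\le\avg_mf_m(\bar x_m)+G\max_{m,j}\norm{\bar x_m-\bar x_j}_\infty\le f_*+\frac G{2T}+4G\sqrt{\frac{\ln(M^2d)}{2T}} .\qedhere
\]
\end{proof}

\end{document}
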